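# The Sharp Confidence Dependence of Generalization in Support/Query Episodic Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. proved that support/query (S/Q) episodic training on $n$ tasks has a generalization bound that does not depend on the inner-task sample size. For a bounded, Lipschitz, $\alpha$-smooth loss and $T$ steps of size at most $c/t$, the relevant stability parameter has order $\beta=T^{a/(1+a)}/n$, where $a=\alpha c$. The best available inequality turns this into a gap of order $\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/n}$, averaged over the episode order, and that inequality is optimal for general stable algorithms. We show that episodic training does better under the same assumptions. For every data-independent episode order, a single run has a gap of order at most
$$\beta\,\big(\ln(1/\delta)\big)^{\frac1{2+2a}}+\sqrt{\ln(1/\delta)/n}$$
with probability $1-\delta$. A matching lower bound shows that this is the worst-case rate jointly in $n$, $T$ and $\delta$. The proof rests on a new stability property: removing $k$ random episodes and reweighting the others has an effect of order $\sqrt k$ rather than $k$.

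## 1 Introduction

A meta-algorithm learns from many tasks how to solve a new task from a few examples. Methods such as MAML [3] and ProtoNet [4] follow the S/Q episodic strategy of Vinyals et al. [2]. Each step adapts to the support set of one task and then descends the loss on its query set.

Chen et al. [1, Theorem 4] showed that this strategy has a generalization gap of $O(\sqrt{\ln(1/\delta)/n}+1/n)$, however small the support sets are. Their constant grows as $T^{a/(1+a)}$ with the number of steps, and their gap is averaged over the episode order. Sharper concentration inequalities [9, 10, 11] have since improved the bound. That route is now exhausted, because the last of these inequalities is optimal among uniformly stable algorithms [12, 13].

This paper goes further by using the structure of the training procedure. Throughout, $p=\ln(1/\delta)\ge2$ and $\beta=T^{a/(1+a)}/n$. Table 1 compares the results.

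Table 1: Bounds for S/Q episodic training. Each has an additional term $\sqrt{p/n}$, and none depends on the inner-task sample size.

| Analysis | Gap controlled | Episode order | Stability term |
|---|---|---|---|
| Chen et al. [1] | averaged over runs | uniform sampling | $\beta\sqrt{np}$ |
| Inequality of [9, 10] | averaged over runs | uniform sampling | $\beta p\ln n$ |
| Inequality of [11, 12] | averaged over runs | uniform sampling | $\beta p$ |
| **Theorem 4** (upper bound) | **single run** | **any** | $\beta p^{1/(2+2a)}$ |
| **Theorem 6** (lower bound) | single run | cyclic or shuffled | $\min\{1,\beta p^{1/(2+2a)}\}$ |

The **intuition behind the exponent** is as follows. An episode used at step $t$ has influence about $T^a/t^{1+a}$ on the final loss. Uniform stability allows a meta-sample of probability $e^{-p}$ to magnify such an influence by a factor $p$. Gradient updates add up in a Euclidean space, where random perturbations partly cancel, and this limits the magnification to about $\sqrt p$. The episodes that can be fully overfitted are therefore those with $T^a\sqrt p/t^{1+a}\ge1$. There are about $(T^a\sqrt p)^{1/(1+a)}$ of them, which is a fraction $\beta p^{1/(2+2a)}$ of the meta-sample.

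We also refine the averaged gap studied in [1]. For a polynomial range of epoch counts, its stability term needs no confidence factor at all (Theorem 5).

## 2 Related Work

Generalization bounds from uniform stability go back to Bousquet and Elisseeff [6], and Maurer [5] carried them over to meta-learning. Feldman and Vondrák [8] and Bousquet, Klochkov and Zhivotovskiy [9] obtained nearly optimal tails by decomposing the gap over dyadic scales. Guan, Liu and Lu [10] brought bounds of this kind to S/Q training. Nguyen-Cung and Nguyen [11] removed the remaining factor $\ln n$. Matching lower bounds are due to Dewasurendra [13] and to Nguyen-Cung and Nguyen [12].

Our upper bound borrows the idea of dyadic scales from [8, 9], but compares reweighted runs on randomly thinned samples. Our lower bound adapts Dewasurendra's idea of a unique extreme feature among many. The new work there is to make gradient steps on a smooth loss find and amplify that feature.

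For non-convex stochastic gradient methods, the rate $\beta$ and the separate treatment of early steps come from Hardt, Recht and Singer [7]. Zhang et al. [14] state the smaller stability estimate $O(T^a\ln n/n^{1+a})$ for $T>n$, and [10] also reports an improvement in that regime. Appendix E shows that the order $\beta$ cannot be lowered under the present assumptions, so Table 1 uses $\beta$ in every row.

Guarantees for a single run have been derived from second moments or added regularization [15], and by modifying the algorithm through bagging [16]. The bound of [12] for unequal sensitivities can be applied directly to a fixed order. Its stability term is $p$ times the root-mean-square sensitivity, and that sensitivity can be of order $\sqrt\beta$ here.

## 3 Preliminaries

**Meta-learning.** An episode $S=(S^{tr},S^{ts})$ is generated by drawing a task $\mathcal D\sim\tau$, a support set $S^{tr}\sim\mathcal D^m$ and a query set $S^{ts}\sim\mathcal D^q$. The meta-sample $\mathbf S=(S_1,\dots,S_n)$ consists of independent episodes. A parameter $w\in\mathbb R^d$ specifies an inner-task algorithm $A_w$, whose episode loss is
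$$f(w;S)=\frac1q\sum_{z\in S^{ts}}l(A_w(S^{tr}),z).$$
The transfer error is $\mathcal R(w)=\mathbb E_Sf(w;S)$, and the S/Q training error is $\hat{\mathcal R}_{s/q}(w)=\frac1n\sum_jf(w;S_j)$. We write $\bar f(w;S)=\mathcal R(w)-f(w;S)$. All maps are assumed measurable.

**Episodic training.** The meta-algorithm $\mathbf A$ computes
$$w_t=w_{t-1}-\zeta_t\nabla f(w_{t-1};S_{i_t}),\qquad t=1,\dots,T.\tag{1}$$
The initialization, the order $(i_t)$ and the step sizes may be random, but they are jointly independent of $\mathbf S$. The generalization gap is
$$\mathcal G=\mathcal R(w_T)-\hat{\mathcal R}_{s/q}(w_T).$$

**Assumption 1.** *For every episode $S$, the function $f(\cdot;S)$ takes values in $[0,M]$, is $\eta$-Lipschitz, and has an $\alpha$-Lipschitz gradient. The step sizes satisfy $0\le\zeta_t\le c/t$.*

These are the conditions used in the proof in [1, Appendix B]. We put $a=\alpha c>0$. The symbol $C_a$ denotes a constant that depends only on $a$ and may change from line to line. The $L_p$ norm over $\mathbf S$ is written $\|\cdot\|_p$.

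**Definition 1** (Randomized uniform stability [7, 1]). *A meta-algorithm is $\gamma$-uniformly stable if replacing one training episode changes $\mathbb E_{\mathbf A}f(w_T;S)$ by at most $\gamma$, for every $S$.*

Under uniform sampling, (1) is $O(\beta)$-uniformly stable [7, 1]. The benchmark for our results is the following theorem, which our proofs do not use.

**Theorem 1** (Optimal bound for uniformly stable algorithms [11]). *If the loss lies in $[0,M]$ and the meta-algorithm is $\gamma$-uniformly stable, then $|\mathbb E_{\mathbf A}\mathcal G|=O(\gamma p+M\sqrt{p/n})$ with probability at least $1-\delta$.*

## 4 Generalization Bound of a Single Run of S/Q Training

In Sections 4.1 and 4.2, the initialization, order and step sizes are fixed.

### 4.1 Generalization Bound via Square-Root Stability

Fix $J\subseteq[n]$. Let $(U_j)_{j\in J}$ be independent uniform variables on $[0,1]$, independent of $\mathbf S$, and put
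$$B_u=\{j\in J:U_j<u\}.$$
These nested random sets are used only in the analysis.

**Definition 2** (Square-root stability). *Let $N\ge|J|$. An output $w(\mathbf S)$ is $(\lambda,N)$-square-root stable on $J$ if there are maps $w^{u,B}(\mathbf S)$, for $u\in[0,\frac12]$ and $B\subseteq J$, with the following properties.*

1. *$w^{0,\emptyset}=w$, and $w^{u,B}$ does not depend on $(S_j)_{j\in B}$.*
2. *Write $w^u=w^{u,B_u}$. For every $\mathbf S$ and all $0\le u<u'\le\frac12$ with $u'N\ge1$,*
$$\eta\,\big(\mathbb E_U\|w^u-w^{u'}\|^2\big)^{1/2}\le\lambda\sqrt{u'N}.\tag{2}$$

Inequality (2) must hold for every meta-sample. It therefore remains available on the rare events that determine the tail of the gap.

Let $\phi(x)=x\ln(e/x)$ for $0<x\le1$, and $\phi(x)=1$ for $x>1$. This function is non-decreasing and satisfies $\phi(Cx)\le C\phi(x)$ for $C\ge1$.

**Theorem 2** (Generalization under square-root stability). *Suppose that $f$ lies in $[0,M]$ and is $\eta$-Lipschitz in its parameter, and that $w$ is $(\lambda,N)$-square-root stable on $J$ with $\lambda>0$. Then for every $p\ge2$,*
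$$\Big\|\sum_{j\in J}\bar f(w;S_j)\Big\|_p\le M\sqrt{pN}+5MN\,\phi\Big(\frac{\lambda\sqrt p}{M}\Big).$$

The stability parameter is multiplied by $\sqrt p$ here, where Theorem 1 has $p$. The proof is in Appendix A.

### 4.2 Square-Root Stability of Episodic Training

The influence of an episode depends on how early and how often it is used. One number captures both. Put $b=a/2$ and $\kappa=2+1/b$.

**Definition 3** (Effective arrival time). *The effective arrival time of episode $j$ is*
$$t_j^*=\Big(\sum_{t\le T:\ i_t=j}t^{-1-b}\Big)^{-1/(1+b)},$$
*with $t_j^*=\infty$ if the episode is never used.*

**Theorem 3** (Stability of episodic training). *Under Assumption 1, the following hold for every order and every $s\ge T^{a/(1+a)}$.*

1. *At most $\kappa s$ episodes have $t_j^*\le s$.*
2. *Let $J$ consist of at most $2\kappa s$ episodes, all with $t_j^*>s$. Then $w_T$ is $(\lambda,2\kappa s)$-square-root stable on $J$, with $\lambda=C_a\,c\eta^2T^a/s^{1+a}$.*

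The comparison runs skip the episodes in $B_u$ and give weight $1/(1-u)$ to the rest of $J$. These weights form a martingale in $u$, which produces the cancellation. The proof is in Appendix B.

### 4.3 Main Result

Grouping the episodes by arrival time and combining Theorems 2 and 3 gives the main result.

**Theorem 4** (Generalization bound of S/Q episodic training). *Under Assumption 1, let $\delta\le e^{-2}$ and $p=\ln(1/\delta)$. With probability at least $1-\delta$ over the meta-sample and the randomness of training,*
$$\big|\mathcal R(w_T)-\hat{\mathcal R}_{s/q}(w_T)\big|\le C_aM\left[\frac{T^{\frac a{1+a}}}{n}\Big(1+\frac{c\eta^2}{M}\sqrt p\Big)^{\frac1{1+a}}+\sqrt{\frac pn}\right].\tag{3}$$
*The same bound holds for $\mathbb E_{\mathbf A}|\mathcal G|$ with probability at least $1-\delta$ over the meta-sample.*

The bound does not depend on $m$, $q$ or $d$. For fixed $M,\eta,\alpha,c$, a gap of $\varepsilon$ is guaranteed once
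$$n\gtrsim \frac{T^{a/(1+a)}\,p^{1/(2+2a)}}{\varepsilon}+\frac p{\varepsilon^2}.$$
For example, take $a=1$ and $T=n^{3/2}$. Theorem 1 becomes vacuous at $p\asymp n^{1/4}$, whereas (3) tends to zero for all $p=o(n)$.

The averaged gap under uniform sampling, which is the quantity bounded in [1], satisfies a stronger estimate.

**Theorem 5** (Generalization bound of the averaged gap). *Suppose in addition that $w_0$ and the step sizes are deterministic and that the $i_t$ are independent and uniform on $[n]$. With probability at least $1-\delta$,*
$$|\mathbb E_{\mathbf A}\mathcal G|\le C_aM\left[\frac{T^{\frac a{1+a}}}{n}\Big(1+\frac{c\eta^2}{M}\Big)^{\frac1{1+a}}+\phi\Big(\frac{c\eta^2T^a\sqrt p}{Mn^{1+a}}\Big)+\sqrt{\frac pn}\right].$$

If $T^a\le n^{a+1/2}/\ln(en)$, the middle term is $O(\sqrt{p/n})$, and the bound becomes $O(\beta+\sqrt{p/n})$. Both theorems are proved in Appendix C.

## 5 Optimality of the Bound

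Let $\bar s=\min\{n,(T^a\sqrt p)^{1/(1+a)}\}$, so that $\bar s/n=\min\{1,\beta p^{1/(2+2a)}\}$. Call an order *$r$-spread* if no episode is used more than $r$ times in the steps $t\le\bar s$.

**Theorem 6** (Lower bound for S/Q episodic training). *Fix $M,\eta,\alpha,c>0$. There is $c_0>0$ such that the following holds for all positive integers $n,T,m,q,r$ and all $\delta\le e^{-10}$. There is a meta-learning problem whose loss satisfies Assumption 1 such that, for every $r$-spread order, some non-increasing step sizes $\zeta_t\le c/t$ give*
$$\mathbb P\left(\mathcal G\ge c_0\Big[\frac{\bar s}{r^2n}+\min\Big\{1,\sqrt{\frac pn}\Big\}\Big]\right)\ge3\delta.$$
*The step sizes do not depend on the data. For $r=1$ they do not depend on the order either.*

The proof is in Appendix D.

Cyclic training, a single shuffle and random reshuffling are all $1$-spread. For each of them, the worst-case $(1-\delta)$-quantile of the gap under Assumption 1 is therefore
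$$\Theta\left(\min\left\{1,\ \frac{T^{a/(1+a)}\,(\ln(1/\delta))^{1/(2+2a)}}n+\sqrt{\frac{\ln(1/\delta)}n}\right\}\right).$$

Under sampling with replacement, the order fails to be $r$-spread with probability at most $n(\bar s/n)^{r+1}/(r+1)!$. This is at most $\frac12$ for some $r=O(\ln(en))$. If $\bar s\le n^{1-\varepsilon}$, it is at most $\frac12$ already for $r=\lceil1/\varepsilon\rceil$. So, with step sizes allowed to depend on the order, (3) is sharp up to a constant in the latter range and up to logarithms in general.

The hard instance lowers its step size abruptly once, as Assumption 1 permits. We do not claim that the exponent of $p$ is attained by the particular schedule $\zeta_t=c/t$. Nor do we claim that the middle term of Theorem 5 is optimal.

## 6 Conclusion

We have determined the worst-case high-probability generalization gap of S/Q episodic training under the assumptions of Chen et al. The guarantee remains free of the inner-task sample size. It holds for the model produced by one run in any data-independent order, and it depends on the confidence level more mildly than uniform stability alone can guarantee.

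## A Proof of Theorem 2

We use a standard fact: if $\mathbb Ee^{tX}\le e^{t^2/2}$ for all real $t$, then
$$\|X\|_p\le\sqrt p\qquad(p\ge2).\tag{4}$$
Indeed, $|X|^p\le(p/(et))^p(e^{tX}+e^{-tX})$ for $t>0$, and $t=\sqrt p$ gives $\mathbb E|X|^p\le2(p/e)^{p/2}$.

*Proof.* Put $F=\sum_{j\in J}\bar f(w;S_j)$ and $x=\lambda\sqrt p/M$. Since $|F|\le MN$, the claim is immediate if $x\ge1$ or $p\ge N$. Assume $x<1$ and $p<N$. For $0<u\le\frac12$, define
$$F_u=\frac1u\,\mathbb E_U\sum_{j\in B_u}\bar f(w^u;S_j).$$

Let $u_0=p/(2N)$ and $u_k=2^ku_0$. Then $u_0<\frac12$ and $u_0N\ge1$. Let $K\ge0$ be the largest integer with $u_K\le\frac12$ and $2^K\le x^{-2}$. We bound the three parts of
$$F=(F-F_{u_0})+\sum_{k<K}(F_{u_k}-F_{2u_k})+F_{u_K}.$$

*First part.* We have $F=u_0^{-1}\mathbb E_U\sum_{j\in B_{u_0}}\bar f(w^0;S_j)$. The function $\bar f$ is $2\eta$-Lipschitz, and $\mathbb E_U|B_{u_0}|^2\le2(u_0N)^2$. By Cauchy–Schwarz and (2),
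$$|F-F_{u_0}|\le\frac2{u_0}\cdot\sqrt2\,u_0N\cdot\lambda\sqrt{u_0N}=2MNx.$$

*Increments.* Let $u=u_k$ with $k<K$. Given $B_{2u}$, each of its elements lies in $B_u$ with probability $\frac12$, and $w^{2u}$ depends on $U$ only through $B_{2u}$. Hence
$$F_u-F_{2u}=\frac1u\,\mathbb E_U\sum_{j\in B_u}\big[\bar f(w^u;S_j)-\bar f(w^{2u};S_j)\big].$$

Fix $U$ and condition on $(S_j)_{j\notin B_u}$. This fixes $w^u$ and $w^{2u}$. The summands are then independent and centered, and each lies in an interval of length $2\Delta$, where $\Delta=\eta\|w^u-w^{2u}\|$.

Write their sum as $\Delta\sqrt{|B_u|}\,X_U$, with $X_U=0$ when the prefactor vanishes. Hoeffding's lemma and (4) give $\|X_U\|_p\le\sqrt p$ for each $U$.

Now fix $\mathbf S$ instead. Cauchy–Schwarz over $U$ and (2) give
$$|F_u-F_{2u}|\le\frac{\lambda\sqrt{2uN}}u\,\big(\mathbb E_U|B_u|X_U^2\big)^{1/2}.$$
By Minkowski's inequality in $L_{p/2}$, the last factor has $L_p$ norm at most $\sqrt{uNp}$. Therefore $\|F_u-F_{2u}\|_p\le\sqrt2\,MNx$.

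*Last part.* Under the same conditioning, the variables $\bar f(w^u;S_j)$ for $j\in B_u$ are independent and centered, and each lies in an interval of length $M$. Hoeffding's lemma, (4) and Minkowski's inequality give
$$\|F_u\|_p\le\frac1u\,\mathbb E_U\frac M2\sqrt{p|B_u|}\le\frac M2\sqrt{\frac{pN}u}.$$
By the maximality of $K$, either $u_K>\frac14$ or $2^K>x^{-2}/2$. In the first case $\|F_{u_K}\|_p\le M\sqrt{pN}$. In the second, $\|F_{u_K}\|_p\le MNx$.

Adding the three parts and using $K\le2\log_2(1/x)$,
$$\|F\|_p\le M\sqrt{pN}+MNx(3+\sqrt2K)\le M\sqrt{pN}+5MN\phi(x).\qquad\square$$

## B Proof of Theorem 3

*Proof of part 1.* Note that $s\ge1$. At most $\lceil s\rceil\le2s$ episodes are used in the first $\lceil s\rceil$ steps. Any other episode with $t_j^*\le s$ accounts for at least $s^{-1-b}$ of the sum $\sum_{t>\lceil s\rceil}t^{-1-b}\le s^{-b}/b$. There are thus at most $s/b$ of these. $\square$

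*Proof of part 2.* Put $N=2\kappa s$. An episode $j\in J$ has $t_j^*>s$, so it is not used at any step $t\le s$. Moreover,
$$\sum_{r\le t:\ i_r=j}\zeta_r\le c\,t^b\sum_{r:\ i_r=j}r^{-1-b}\le c\,t^bs^{-1-b}.\tag{5}$$

Define $w^{u,B}$ by running (1) from $w_0$ with $\zeta_t$ replaced by $\zeta_t\theta_{i_t}$, where
$$\theta_j=\frac{\mathbf 1\{j\notin B\}}{1-u}\quad(j\in J),\qquad\theta_j=1\quad(j\notin J).$$
Property 1 of Definition 2 holds by construction.

To check property 2, fix $\mathbf S$ and $u<u'\le\frac12$ with $u'N\ge1$. For the rest of this proof, $\theta,w_t$ denote the weights and iterates for $(u,B_u)$, and $\theta',w_t'$ those for $(u',B_{u'})$.

*Step 1: the accumulated perturbation.* Put $\xi_j=\theta'_j-\theta_j$. Given $B_u$, these variables are independent and vanish outside $J\setminus B_u$. An index in $J\setminus B_u$ avoids $B_{u'}$ with conditional probability $(1-u')/(1-u)$. For such an index,
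$$\mathbb E[\xi_j\mid B_u]=0,\qquad|\xi_j|\le2,\qquad\mathbb E[\xi_j^2\mid B_u]=\frac{u'-u}{(1-u)^2(1-u')}\le8u'.$$

Grouping the steps by episode, write
$$V_t=\sum_{r\le t}\zeta_r\xi_{i_r}\nabla f(w_{r-1};S_{i_r})=\sum_{j\in J}\xi_jv_{j,t}.$$
The vectors $v_{j,t}$ are determined by $B_u$ and vanish for $t\le s$. By (5), their norms are at most $\mu_t=c\eta\,t^bs^{-1-b}$.

Independent centered vectors satisfy $\mathbb E\|\sum Y_j\|^4\le\sum\mathbb E\|Y_j\|^4+3(\sum\mathbb E\|Y_j\|^2)^2$. Applying this conditionally on $B_u$ gives
$$\big(\mathbb E_U\|V_t\|^4\big)^{1/4}\le\mu_t\big(32u'N+192(u'N)^2\big)^{1/4}\le4\mu_t\sqrt{u'N}.\tag{6}$$

*Step 2: propagation.* As is customary in stochastic approximation [17], we remove the accumulated perturbation before taking norms. Let $E_t=w'_t-w_t+V_t$. Then $E_0=0$ and
$$E_t=E_{t-1}-\zeta_t\theta'_{i_t}\big[\nabla f(w'_{t-1};S_{i_t})-\nabla f(w_{t-1};S_{i_t})\big].$$
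Put $h_t=\alpha\zeta_t\theta'_{i_t}\le2a/t$. Smoothness gives $\|E_t\|\le(1+h_t)\|E_{t-1}\|+h_t\|V_{t-1}\|$. Unrolling this recursion,
$$\|w'_T-w_T\|\le\|V_T\|+\sum_{s<t\le T}\frac{2a}t\,\|V_{t-1}\|\,\Pi_t,\qquad\Pi_t=\exp\Big(\sum_{t<r\le T}h_r\Big).\tag{7}$$

*Step 3: the expansion factor.* Let $g_{j,t}=\alpha\sum_{r>t:\,i_r=j}\zeta_r$. Since $\sum_{t<r\le T}\alpha\zeta_r\le a\ln(T/t)$,
$$\Pi_t\le(T/t)^a\exp\Big(\sum_{j\in J}(\theta_j'-1)g_{j,t}\Big).$$
By (5), $2b=a$ and $T^a\le s^{1+a}$,
$$\sum_{j\in J}g_{j,t}^2\le Na^2T^as^{-2-a}\le2\kappa a^2.$$
The variables $\theta_j'-1$ are independent, centered and lie in $[-1,1]$. Hoeffding's lemma therefore gives
$$(\mathbb E_U\Pi_t^4)^{1/4}\le e^{4\kappa a^2}(T/t)^a.\tag{8}$$

*Step 4: conclusion.* If $T\le s$, the two runs coincide. Otherwise, apply the Minkowski and Cauchy–Schwarz inequalities to (7), and use (6) and (8):
$$\big(\mathbb E_U\|w_T'-w_T\|^2\big)^{1/2}\le4c\eta s^{-1-b}\sqrt{u'N}\Big[T^b+2ae^{4\kappa a^2}T^a\sum_{t>s}t^{-1-b}\Big].$$
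Here $T^b\le T^as^{-b}$ and $\sum_{t>s}t^{-1-b}\le(1+1/b)s^{-b}$. So the right side is at most $C_ac\eta T^as^{-1-a}\sqrt{u'N}$, which gives (2). $\square$

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

Condition on the initialization, order and step sizes. Let
$$s_0=\big[T^a(1+c\eta^2\sqrt p/M)\big]^{1/(1+a)}.$$
If $s_0\ge n$, then (3) follows from $|\mathcal G|\le M$. Otherwise put $s_k=2^ks_0$, and let $K$ be the first index with $s_K\ge n$, so that $s_K<2n$. Partition $[n]$ into the sets
$$\{j:t_j^*\le s_0\},\qquad J_k=\{j:s_k<t^*_j\le s_{k+1}\}\ \ (0\le k<K),\qquad J_K=\{j:t_j^*>s_K\}.$$

By part 1 of Theorem 3, the first set contributes at most $\kappa Ms_0$ to $n|\mathcal G|$. The same part gives $|J_k|\le2\kappa s_k$ for $k<K$. This also holds for $k=K$, because $|J_K|\le n\le s_K$.

Part 2 therefore applies to each $J_k$, with a parameter $\lambda_k$ satisfying $\lambda_k\sqrt p/M\le C_a2^{-k(1+a)}$. By Theorem 2,
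$$n\|\mathcal G\|_p\le\kappa Ms_0+C_aM\sum_{k=0}^K\Big[\sqrt{ps_k}+s_0\,2^{-ka}\big(1+k(1+a)\big)\Big]\le C_aM\big(s_0+\sqrt{pn}\big).$$

This bound does not depend on the conditioning. It thus holds for the $L_p$ norm over all the randomness, and by Jensen's inequality for $\|\mathbb E_{\mathbf A}|\mathcal G|\|_p$. Markov's inequality, in the form $\mathbb P(|X|>e\|X\|_p)\le e^{-p}$, gives both statements. $\square$

### C.2 Proof of Theorem 5

Put $\hat s=[T^a(1+c\eta^2/M)]^{1/(1+a)}$ and $s=n/(2\kappa)$. If $s<\hat s$ the claim is trivial, so assume $s\ge\hat s$. In particular $n\ge2$.

Let $J=\{j:t_j^*>s\}$. By Theorem 3, $n/2\le|J|\le n=2\kappa s$ for every order. By symmetry, $\pi=\mathbb P_{\mathbf A}(j\in J)$ does not depend on $j$, and so $\pi\ge\frac12$.

Fix $\mathbf S$ and $j$. Replace each use of $j$ by an independent uniform index from $[n]\setminus\{j\}$, and call the resulting output $w^{(j)}$. Given the set of times at which $j$ was used, the new order is i.i.d. uniform on $[n]\setminus\{j\}$. Hence $w^{(j)}$ is independent of the event $\{j\in J\}$.

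Changing the index at a single step $t$ moves $w_t$ by at most $2c\eta/t$. The later steps expand distances by a factor at most $(T/t)^a$. Making the replacements one at a time, we get for every episode $S$
$$\mathbb E|\bar f(w_T;S)-\bar f(w^{(j)};S)|\le\frac2n\sum_{t\le T}\min\{M,\,2c\eta^2T^at^{-1-a}\}\le\frac{C_aM\hat s}n.$$

Together with the independence, this gives
$$\big|\mathbb E_{\mathbf A}\big[(\mathbf 1\{j\in J\}-\pi)\bar f(w_T;S_j)\big]\big|\le C_aM\hat s/n.$$
Summing over $j$,
$$\frac n2\,|\mathbb E_{\mathbf A}\mathcal G|\le C_aM\hat s+\mathbb E_{\mathbf A}\Big|\sum_{j\in J}\bar f(w_T;S_j)\Big|.$$

For each order, Theorems 2 and 3 bound the $L_p$ norm of the last sum by
$$M\sqrt{pn}+C_aMn\,\phi\Big(\frac{c\eta^2T^a\sqrt p}{Mn^{1+a}}\Big).$$
The Minkowski and Markov inequalities complete the proof. $\square$

## D Proof of Theorem 6

We use the zero-gradient case of Wells's extension theorem.

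**Lemma 1** (Wells [18]). *Let $E\subseteq\mathbb R^d$ be closed, and let $g:E\to\mathbb R$ satisfy $|g(x)-g(x')|\le\frac H4\|x-x'\|^2$ on $E$. Then $g$ extends to a function on $\mathbb R^d$ whose gradient is $H$-Lipschitz and vanishes on $E$.*

In our examples, each task is a point mass at a letter $z$, and the inner-task algorithm returns the hypothesis $w$. Any non-negative function $f(w;z)$ is then an S/Q episode loss, for all $m$ and $q$.

Fix $R\in(0,1]$ with $\alpha R\le\eta/2$ and $\alpha R^2\le M/4$. We then choose, in this order, a small $\epsilon>0$, a small $c_1\in(0,1]$ and a large $C_1\ge1$. All of them depend only on $M,\eta,\alpha,c$. Put
$$k=\lfloor c_1\bar s/r^2\rfloor,\qquad v=\lfloor p/4\rfloor\ge p/8.$$

### D.1 The Sampling Term

Suppose $k\le C_1\sqrt{np}$. Then it suffices to produce a gap of order $\min\{1,\sqrt{p/n}\}$. Let $z$ be a uniform sign and $f(w;z)=M(1-z)/2$.

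Split the $n$ signs into $g=\min\{n,v\}$ blocks, each of size at least $n/(2g)$. By the Paley–Zygmund inequality and symmetry, a sum of $n'$ signs is at least $\sqrt{n'}/2$ with probability at least $3/32$. All blocks do so with probability at least $(3/32)^g\ge3e^{-p}$. On that event $\mathcal G\ge\frac M2\sqrt{g/(8n)}$, as required.

From now on assume $k>C_1\sqrt{np}$. Since $k\le n$, we have $p\le n$ and hence $k>C_1p$. It suffices to produce a gap of order $k/n$.

### D.2 The Construction

Put
$$s=rk,\qquad h=\frac{\epsilon c}s,\qquad\rho=\frac{h\sqrt v}{16},\qquad\theta=\lceil2k/3\rceil.$$
For large $C_1$ we have $s\ge a$, $rh\le\frac12$, $\rho\le R/3$ and $\theta+v\le5k/6$.

Let $\pi=\mathbb P(\mathrm{Bin}(k,\frac12)>\theta)\in(0,\frac12]$ and $D=\lfloor1/(2\pi)\rfloor$. Then $\frac14\le D\pi\le\frac12$.

**Data and parameters.** Letters are uniform on $\mathcal Z=[n^2]\times\{0,1\}^D$. A letter $z$ consists of a name and bits $z_1,\dots,z_D$. The parameter is $w=(x,y)\in\mathbb R^{\mathcal Z}\times\mathbb R^D$, initialized at zero. The vector $x$ will record the early episodes, and $y$ will amplify a bit that is unusually frequent among them.

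**Detectors.** For $\nu\in[D]$, let $A_\nu$ be the set of $x$ such that:

- at least $\theta+v$ letters have $z_\nu=1$ and $x_z\ge h$;
- for each $\nu'\ne\nu$, at most $\theta$ letters have $z_{\nu'}=1$ and $x_z>h/2$.

If $x$ satisfies the second condition for some $\nu'$, it differs from every point of $A_{\nu'}$ by at least $h/2$ in at least $v$ coordinates. Hence
$$\operatorname{dist}(x,A_{\nu'})\ge h\sqrt v/2=8\rho.\tag{9}$$
In particular, the sets $A_\nu$ are at least $8\rho$ apart.

Apply Lemma 1, with $H=4/\rho^2$, to the function that equals $1$ where $\operatorname{dist}(x,A_\nu)\le\rho$ and $0$ where $\operatorname{dist}(x,A_\nu)\ge2\rho$. Every point is within $\rho$ of these sets, so the extension has gradient norm at most $4/\rho$.

Compose the extension with a fixed smooth map into $[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. This gives functions $\psi_\nu$ with values in $[0,1]$ and disjoint supports. Their gradients have norm $O(1/\rho)$ and are $O(1/\rho^2)$-Lipschitz, with absolute constants. Within distance $\rho$ of $A_\nu$, we have $\psi_\nu=1$ and $\nabla\psi_\nu=0$.

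**Loss.** Let $\chi(y)=(1-\|y\|^2)_+^2$. Let $\omega:\mathbb R\to[-2,2]$ be a fixed smooth, non-decreasing, $1$-Lipschitz function with bounded second derivative that equals the identity on $[-1,1]$. Define $\Phi$ by $\Phi(0)=0$ and
$$\Phi'(u)=\alpha\min\Big\{\max\Big(\frac u2,\,u-\frac\rho2\Big),\ \frac{(R-u)_+}2\Big\}.$$
With $e_\nu$ denoting standard basis vectors, set
$$f(x,y;z)=\frac M2-\underbrace{\epsilon\,\omega(x_z)}_{\text{record}}-\underbrace{\epsilon\rho\sum_\nu\psi_\nu(x)\,y_\nu\,\chi(y/\rho)}_{\text{seed}}-\underbrace{\Phi(\|y\|)}_{\text{amplify}}-\underbrace{\epsilon R^2\sum_\nu z_\nu\,\chi\Big(\frac{2(y-Re_\nu)}R\Big)}_{\text{read}}.$$

**Verification of Assumption 1.** Within each sum, the summands have disjoint supports. The record, seed and read terms therefore have values, gradients and almost-everywhere Hessians of size $O(\epsilon)$, with absolute constants. The amplifying term has value at most $\alpha R^2$ and gradient norm at most $\alpha R$. For small $\epsilon$, the loss thus lies in $[0,M]$ and is $\eta$-Lipschitz.

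At $\|y\|=u$, the Hessian of the amplifying term has eigenvalues $\Phi''(u)$ and $\Phi'(u)/u$. Its norm is at most $\alpha$ almost everywhere. We distinguish two regions.

- If $u<\rho$ or $u>R/2$, this norm is at most $\alpha/2$, which leaves room for the $O(\epsilon)$ terms.
- If $\rho<u<R/2$, the seed and read terms vanish. The other two terms act on separate variables, so the Hessian norm is at most $\max\{O(\epsilon),\alpha\}=\alpha$.

The gradient is locally Lipschitz, so it is $\alpha$-Lipschitz.

**Step sizes.** Let $t_1$ be the first step by which $k$ distinct episodes have been used, and let $V$ be the set of these episodes. The order is $r$-spread, so $t_1\le s$, and $t_1=k$ when $r=1$. Take
$$\zeta_t=\frac cs\quad(t\le t_1),\qquad\zeta_t=\frac c{\max\{t,2rs\}}\quad(t>t_1).$$
These steps are non-increasing and satisfy $\zeta_t\le c/t$ and $\alpha\zeta_t\le1$. Section D.4 checks that $T$ is large enough for all stages of the argument.

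### D.3 The Rare Event

Let $X_\nu$ count the episodes in $V$ whose bit $\nu$ equals $1$. Let $\mathcal E_\nu$ be the event that:

- the $n$ names are distinct;
- $X_\nu\ge\theta+v$, and $X_{\nu'}\le\theta$ for all $\nu'\ne\nu$;
- at least half of the episodes outside $V$ have bit $\nu$ equal to $1$.

These three conditions are independent. The first and third each have probability at least $\frac12$.

The ratio of consecutive binomial probabilities is $(k-j)/(j+1)$. It is at most $\frac12$ for $j\ge\theta$, and at least $\frac15$ for $j+1\le5k/6$. Hence $\pi\le2\,\mathbb P(X_\nu=\theta+1)$, and so
$$\mathbb P(X_\nu\ge\theta+v)\ge5^{1-v}\pi/2.$$
The events $\mathcal E_\nu$ are disjoint. Since $p\ge10$,
$$\mathbb P\Big(\bigcup_\nu\mathcal E_\nu\Big)\ge\frac14\cdot\frac{5^{1-v}D\pi}2\,(1-D\pi)\ge\frac{5^{1-v}}{64}\ge3e^{-p}.$$

### D.4 The Trajectory

Work on $\mathcal E_\nu$. Fix an integer $K$ with $c(\ln K-1)>1/\epsilon$, and put $t_2=2Krs$. Since $rs\le c_1\bar s$, we have $t_2\le\bar s$ for small $c_1$.

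**Motion along the axis.** Suppose that $y=ue_\nu$ with $0\le u\le R$. Suppose also that either $u\ge\rho$, or $x$ lies outside the supports of all $\psi_{\nu'}$ with $\nu'\ne\nu$. Then $-\nabla_yf=Pe_\nu$ for a scalar $P$.

The read term contributes a non-negative amount to $P$. The derivative of $t(1-t^2)^2$ is $(1-t^2)(1-5t^2)$, which is at least $1-6t$ on $[0,1]$. For $\epsilon\le\alpha/12$, it follows that
$$P\ge\epsilon\rho\,\psi_\nu(x)\quad(0\le u\le\rho),\qquad P\ge\Phi'(u)\quad(\rho\le u\le R).\tag{10}$$
Also, $P$ vanishes at $u=R$, so smoothness gives $P\le\alpha(R-u)$. A step therefore keeps $y$ on this axis, does not decrease $u$, and keeps $u\le R$.

**Recording.** Let $\tilde x_t$ be obtained from zero by adding $\epsilon\zeta_{t'}$ to the coordinate of the letter used at step $t'$, for each $t'\le t$. For $t\le t_2$, all its coordinates lie in $[0,rh]\subseteq[0,\frac12]$. Those of letters outside $V$ are at most $r\cdot\epsilon c/(2rs)=h/2$.

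By (9), $\tilde x_t$ is then at distance at least $8\rho$ from each $A_{\nu'}$ with $\nu'\ne\nu$. For $t_1\le t\le t_2$, it lies in $A_\nu$.

We claim that, for $t\le t_2$,
$$\|x_t-\tilde x_t\|\le\rho\,\frac{\min\{t,t_1\}}s\le\rho,\qquad y_t=u_te_\nu\ \text{ with }\ 0\le u_t\le R.$$
Assume this at time $t-1$. Then $\omega'=1$ at every coordinate of $x_{t-1}$, and only the detector $\psi_\nu$ can be active. The statement about $y_t$ follows from the motion along the axis.

The only error in $x$ comes from the seed term, whose $x$-gradient has norm $O(\epsilon\rho)\le\rho/c$. It adds at most $\rho/s$ in each of the first $t_1$ steps. It adds nothing afterwards, because $x_{t-1}$ is then within $\rho$ of $A_\nu$. This proves the claim.

**Seeding.** For $t_1<t\le t_2$ we have $\psi_\nu(x_{t-1})=1$. The step sizes in this range sum to at least $c(\ln K-1)>1/\epsilon$. By (10), $u_{t_2}\ge\rho$. From then on, the seed term and its gradient vanish.

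**Amplification.** On $[\rho,R/3]$ we have $\Phi'(u)=\alpha(u-\rho/2)$. Until $u_t$ reaches $R/3$,
$$u_t-\frac\rho2\ge\frac\rho2\prod_{t_2<t'\le t}\Big(1+\frac a{t'}\Big)\ge\frac\rho2\,e^{-a-a^2}\Big(\frac t{t_2}\Big)^a.\tag{11}$$
The last step uses $\ln(1+z)\ge z-z^2/2$ for $z\ge0$.

On $[R/3,3R/4]$ we have $\Phi'\ge\alpha R/8$, so crossing this interval multiplies the time by at most a constant. Hence $u_t\ge3R/4$ for all $t\ge t_3:=C\,rs\,\rho^{-1/a}$. Here $C\ge2K$ does not depend on $c_1$ or $C_1$.

Using $\rho=\epsilon c\sqrt v/(16s)$, $v\ge p/8$ and $rs\le c_1(T^a\sqrt p)^{1/(1+a)}$, we obtain
$$t_3^a\le C'\,\frac{(rs)^{1+a}}{\sqrt p}\le C'c_1^{1+a}T^a,$$
where $C'$ also does not depend on $c_1$ or $C_1$. For small $c_1$, we thus have $s\le t_2\le t_3\le T$ and $u_T\in[3R/4,R]$.

### D.5 The Gap

The seed and amplifying terms do not depend on $z$, so they contribute nothing to $\mathcal G$.

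The empirical frequency of bit $\nu$ is at least $\frac12+\frac k{6n}$, while its true frequency is $\frac12$. The active bump in the read term has value at least $9/16$. So the read term contributes at least $\frac{3}{32}\epsilon R^2k/n$.

For the record term, write $x_T=x^++x^{\rm err}$. Here $x^+\ge0$ is supported on the training letters, and $\|x^{\rm err}\|\le\rho\le1$. The training letters are distinct, so the training average of $\omega((x_T)_z)$ is at least $-1/\sqrt n$. Its population average is at most $2n/|\mathcal Z|+|\mathcal Z|^{-1/2}\le3/n$.

Since $k>C_1\sqrt n$ and $C_1$ is large,
$$\mathcal G\ge\frac{3\epsilon R^2k}{32n}-\frac{4\epsilon}{\sqrt n}\ge\frac{\epsilon R^2}{20}\cdot\frac kn.$$
Finally, $k\ge c_1\bar s/(2r^2)$ and $k/n\ge\sqrt{p/n}$. Together with Section D.3, this proves the theorem. $\square$

## E The Stability Parameter in Table 1

This example justifies the use of $\beta$ in our comparisons, even when $\zeta_t=c/t$ exactly. Take $R$, $\epsilon$ and $\omega$ as in Appendix D. For $w\in\mathbb R$ and $z\in\{0,1\}$, let
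$$f(w;z)=\frac M2-\Phi_0(|w|)-\epsilon z\,\omega(w),\qquad\Phi_0(0)=0,\qquad\Phi_0'(u)=\alpha\min\{u,(R-u)_+\}.$$
The term with $\Phi_0$ has curvature only in $[-R,R]$, and the term with $\omega$ only outside $[-1,1]$. So Assumption 1 holds.

Start at $w_0=0$. On the all-zero sample, the iterate never moves. Now replace one letter by $1$, and let $t_0=\lfloor c_2T^{a/(1+a)}\rfloor$, with $T$ large. Under uniform sampling, the new letter is used by time $t_0$ with probability at least $\frac12\min\{1,t_0/n\}$.

The iterates are non-decreasing, so on this event $w_{t_0}\ge\epsilon c/t_0$. Each later step multiplies the iterate by at least $1+a/t$ until it reaches $R/2$. By the product estimate in (11), $w_T\ge R/2$ when $c_2$ is small. The loss at $z=0$ then falls by at least $\alpha R^2/8$, and it never rises on any order.

The uniform stability is therefore $\Omega(\min\{1,\beta\})$. At $T=2n$ this is $\Omega(n^{-1/(1+a)})$, which rules out a general estimate of order $T^a\ln n/n^{1+a}$ under Assumption 1.
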